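# Haar-spaces of matrix-valued and vector-valued functions: Existence and genericity aspects

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask for which finite-dimensional normed spaces $X$ the space $C([0,1],X)$ contains an $n$-dimensional Haar-space, that is, a subspace from which every function has exactly one best approximation. Such spaces are classical for strictly convex norms and for the maximum norm. We prove that they exist for every $n$ when $X$ is the space of real, complex, symmetric or Hermitian matrices of any given size with the spectral norm. Uniqueness then holds with quadratic growth. For full complex matrix spaces the interval may be replaced by any infinite compact plane set.

In contrast, a polyhedral norm on $\mathbb R^d$ admits a Haar-space of dimension $n>d$ if and only if its unit ball is a parallelotope, and the $1$-norm with $d\ge3$ admits one exactly for $n\le3$. We also settle the case $n\ge3$ for all norms on $\mathbb R^2$. Finally, a norm on $\mathbb R^d$ admits a strong Haar-space of dimension $n>d$ if and only if it is isometric to the maximum norm.

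**Keywords and phrases:** vector-valued approximation, spectral norm, Haar-space, strong and strict uniqueness

**Mathematics Subject Classification:** 41A50, 41A52, 41A65, 90C34

## 1 Introduction

Let $X$ be a normed space of finite dimension $d$ over $\mathbb K=\mathbb R$ or $\mathbb C$, and let $Q$ be an infinite compact Hausdorff space. The main case is $Q=I=[0,1]$. On $C(Q,X)$ we use the norm
$$|||f|||=\max_{t\in Q}\|f(t)\|.$$
A subspace $U\subset C(Q,X)$ of dimension $n\geq 1$ over $\mathbb K$ defines the problem

$\mathcal A$: Given $f\in C(Q,X)$, find $u^*\in U$ minimizing $|||f-u|||$ over $u\in U$.

We call $U$ a *Haar-space* if $(\mathcal A)$ has exactly one solution for every $f$. Suppose that, in addition, for every $f$ there is $\kappa>0$ with
$$|||f-u|||\ge|||f-u^*|||+\kappa\,|||u-u^*|||^{k}\qquad\text{for all }u\in U\text{ near }u^*.\tag{1}$$
Following [9], [17], we then call $U$ *strong* if $k=1$ and *strict* if $k=2$.

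Still [17] compares the problems $(\mathcal A)$ in different norms. His estimates for computed solutions depend on (1), and he attributes the failure of the Newton step in his examples to non-uniqueness or near non-uniqueness. This raises the question of which norms allow Haar-spaces at all.

Two positive answers are classical. If $X$ is strictly convex, the theory of Zuhovitskii and Stechkin [18] applies, and the space $\Pi_m(X)$ of $X$-valued polynomials of degree less than $m$ is a Haar-space on $I$. For the maximum norm, $(\mathcal A)$ is a scalar problem on $d$ disjoint intervals. Further uniqueness criteria are in Pinkus [12]. Mouthaan and Still [9] characterize strong Haar-spaces for the $p$-norms with $p=1,\infty$, and exclude them for $1<p<\infty$, $d>1$ (see [17]). Restrictions on the domain $Q$ were studied by Mairhuber [6] and, for vector-valued functions, by Morozov [8] and Shashkin [14].

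For operator norms, Pedersen [11] characterized the finite-dimensional Haar-spaces of a $C^*$-algebra. Legg, Scranton and Ward [5] studied them in the compact operators on Hilbert space. We know of no earlier construction of Haar-spaces of arbitrary dimension for matrix functions on an interval in the spectral norm. Here the unit ball has continuous families of flat faces, and the matrix polynomials $\Pi_m(X)$ do not form a Haar-space.

We prove the following.

* For the spectral norm on real, complex, symmetric or Hermitian matrices, $C(I,X)$ contains strict Haar-spaces of **every** dimension. For $n=md$ they can be chosen arbitrarily close to $\Pi_m(X)$. The same holds in the $C^*$-algebra $C(Q,\mathbb C^{a\times a})$ for every infinite compact $Q\subset\mathbb C$ (Theorem 1, Corollary 1).
* Let $X$ be real, and either polyhedral or two-dimensional. Then $C(I,X)$ contains a Haar-space of a given dimension $n>d$ if and only if the unit ball has at most $d$ pairs of facets. For the $1$-norm with $d\ge3$ the possible dimensions are exactly $1,2,3$ (Theorem 2).
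* For real $X$, the space $C(I,X)$ contains a strong Haar-space of a given dimension $n>d$ if and only if $X$ is isometric to $(\mathbb R^d,\|\cdot\|_\infty)$ (Theorem 3).

For finitely many fixed points $t$, uniqueness is a matter of general position, as in semidefinite programming [1]. On an interval the extremal points move with $f$, and these extra parameters spoil the dimension count. We therefore let all points collapse to a single one. For the spectral norm the collapsed conditions again have the right dimension, because a matrix over $\mathbb K[t]/(t^N)$ has only finitely many possible Smith forms.

Section 2 relates uniqueness to the faces of the unit ball. Section 3 contains the existence theorem and an explicit example. Section 4 treats norms without large Haar-spaces, and Section 5 treats restrictions on the domain.

## 2 Uniqueness and the faces of the unit ball

For a nonzero functional $\varphi$ in the dual space $X'$ put
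$$F_\varphi=\{x\in X\mid \|x\|\le1,\ \varphi(x)=\|\varphi\|\},\qquad L_\varphi=\operatorname{span}_{\mathbb R}(F_\varphi-F_\varphi).$$
Then $L_\varphi\subset\ker\varphi$, and $L_{c\varphi}=L_\varphi$ for real $c\ne0$.

A *system* consists of $k\ge1$ distinct points $t_i\in Q$ and nonzero functionals $\varphi_i\in X'$ such that
$$\sum_{i=1}^k\varphi_i(w(t_i))=0\qquad\text{for all }w\in U.\tag{2}$$
It is *degenerate* if some $u\in U\setminus\{0\}$ satisfies $u(t_i)\in L_{\varphi_i}$ for all $i$.

We use the standard optimality condition [15, Chapter II], in which functionals belonging to the same point are added together. If $u^*$ is a best approximation of $f\notin U$ and $E=f-u^*$, then there is a system with
$$k\le2n+1,\qquad E(t_i)/|||E|||\in F_{\varphi_i}\quad(i=1,\dots,k).\tag{3}$$
The first lemma is a form of the usual uniqueness criterion (cf. [12], [15]).

**Lemma 1** *If $U$ is not a Haar-space, it has a degenerate system with $k\le2n+1$. If $U$ has a degenerate system, it is not a Haar-space.*

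**Proof:** Let $u^*$ and $u^*+u$, $u\ne0$, be best approximations of $f$, with error $\rho$. Take a system as in (3). By (2),
$$\sum_i\varphi_i\big((E-u)(t_i)\big)=\rho\sum_i\|\varphi_i\|.$$
Hence $(E-u)(t_i)/\rho\in F_{\varphi_i}$, and so $u(t_i)\in L_{\varphi_i}$ for all $i$.

Conversely, take a degenerate system and points $x_i$ in the relative interior of $F_{\varphi_i}$. Scale $u$ so that $|||u|||\le\frac12$ and $x_i\pm u(t_i)\in F_{\varphi_i}$. Choose $g\in C(Q,X)$ with $g(t_i)=x_i$, and put
$$h(t)=\max_\pm\|g(t)\pm u(t)\|,\qquad \theta=1/\max\{1,2h-1\},\qquad f=\theta g.$$
Then $f(t_i)=x_i$, and $\|f\pm u\|\le\theta h+(1-\theta)/2\le1$ on $Q$. By (2), $|||f-w|||\ge1$ for all $w\in U$. Thus $u$ and $-u$ are both best approximations. $\square$

In particular, $\Pi_m(X)$ is not a Haar-space on $I$ unless $X$ is strictly convex. To see this, take a constant $u\in L_\varphi\setminus\{0\}$ and apply $\varphi$ to a divided difference of order $m$.

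By a *matrix triple* we mean a subspace $X\subset\mathbb K^{a\times b}$, with the spectral norm, such that $xx^*x\in X$ for all $x\in X$. Examples are the spaces of all rectangular, symmetric, skew-symmetric or diagonal matrices of a given size, and all finite-dimensional $C^*$-algebras. The Hermitian matrices form a matrix triple over $\mathbb R$, since the usual real representation of complex matrices preserves products, adjoints and norms.

**Lemma 2** *Let $X$ be a matrix triple.*

(a) *If $\varphi(x)=\operatorname{tr}(xy^*)$ with $0\ne y\in X$, then $L_\varphi=\{z\in X\mid zy^*=0,\ y^*z=0\}$.*

(b) *Every Haar-space in $C(Q,X)$ is strict.*

**Proof:** (a) Let $y=\sum_j\sigma_jw_jv_j^*$, with $\sigma_j>0$, be a singular value decomposition. Iterating $x\mapsto xx^*x$ shows that $\sum_j\sigma_j^{3^l}w_jv_j^*\in X$ for all $l\ge0$. A linear combination of the powers $\sigma^{3^l}$ takes the value $1$ at all $\sigma_j$. Hence $e=\sum_jw_jv_j^*\in X$.

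Since $\varphi(x)=\sum_j\sigma_jw_j^*xv_j$, it follows that $\|\varphi\|=\sum_j\sigma_j$ and $e\in F_\varphi$. Write $|\cdot|$ for the Euclidean norm. For $\|x\|\le1$, expanding the squares gives
$$\sum_j\sigma_j\big(|xv_j-w_j|^2+|x^*w_j-v_j|^2\big)\le4\big(\|\varphi\|-\operatorname{Re}\varphi(x)\big).\tag{4}$$
So every $x\in F_\varphi$ satisfies $xv_j=w_j$ and $x^*w_j=v_j$. Therefore every $z\in L_\varphi$ satisfies $zv_j=0$ and $z^*w_j=0$ for all $j$. These equations are equivalent to $zy^*=0$, $y^*z=0$. Conversely, they imply $e+\varepsilon z\in F_\varphi$ for small $\varepsilon>0$.

(b) The case $f\in U$ is trivial, so let $|||E|||=1$. Take a system as in (3), and let $v_{ij},w_{ij}$ be the singular vectors belonging to $\varphi_i$. For $u\in U$ with $|||u|||\le1$ put
$$R=|||E-u|||\in[1,2],\qquad x_i=(E-u)(t_i)/R.$$
By (2),
$$\sum_i\big(\|\varphi_i\|-\operatorname{Re}\varphi_i(x_i)\big)=(1-1/R)\sum_i\|\varphi_i\|.$$
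Together with (4) this yields
$$u(t_i)v_{ij}=(1-R)w_{ij}-R(x_iv_{ij}-w_{ij})=O(\sqrt{R-1}),$$
uniformly in $u$. The same bound holds for $u(t_i)^*w_{ij}$. By (a) and Lemma 1,
$$\sum_{i,j}\big(|u(t_i)v_{ij}|+|u(t_i)^*w_{ij}|\big)$$
is a norm on $U$. Hence $|||u|||^2\le C(R-1)$, which is (1) with $k=2$. $\square$

The existence proof uses only the following property of $X$.

**C1:** There are $\mathbb K$-linear maps $\alpha:X\to\mathbb K^{a\times b}$ and $\beta:X'\to\mathbb K^{b\times a}$, for some $a,b$, such that

1. $\operatorname{tr}\big(\alpha(x)\beta(\varphi)\big)=\varphi(x)$ for all $x$ and $\varphi$;
2. $\alpha(z)\beta(\varphi)=0$ and $\beta(\varphi)\alpha(z)=0$ whenever $\varphi\ne0$ and $z\in L_\varphi$.

**Lemma 3** *Condition (C1) holds for matrix triples, for strictly convex spaces, and for norms on $\mathbb R^2$ whose unit circle contains at most two pairs of maximal segments. It is preserved under finite $\ell_p$-sums, $1<p\le\infty$.*

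**Proof:** For a matrix triple let $\alpha$ be the inclusion, and let $\beta(\varphi)=y^*$ with $y$ as in Lemma 2. For a strictly convex space every $L_\varphi$ is zero, so coordinate columns and rows will do.

In the planar case choose coordinates in which each segment is parallel to an axis, and let $\alpha,\beta$ be the corresponding diagonal matrices.

For sums use block diagonal matrices. The equality case of Hölder's inequality shows that $z\in L_\varphi$ implies $z_j\in L_{\varphi_j}$ for every nonzero component $\varphi_j$ of $\varphi$. $\square$

## 3 Genericity and existence

In this section $X$ satisfies (C1). Fix $n\ge1$ and $N\ge2n+1$, and put
$$P=\Pi_N(X),\qquad P'=\Pi_N(X'),\qquad M=Nd.$$
The spaces $P$ and $P'$ have dimension $M$ and are dual to each other under the pairing
$$\langle\psi,u\rangle=\text{coefficient of }t^{N-1}\text{ in }\psi(t)\big(u(t)\big).$$
Applying $\alpha$ and $\beta$ to coefficients, we define
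$$\Lambda=\{(u,\psi)\in P\times P'\mid \alpha(u)\beta(\psi)\equiv0,\ \ \beta(\psi)\alpha(u)\equiv0\pmod{t^N}\}.$$

We use two standard facts on semialgebraic sets [2]: they split into finitely many semialgebraic $C^1$ manifolds, and they obey the usual inequalities between the dimensions of domain, image and fibres. Below, $\dim$ means real dimension divided by $\dim_{\mathbb R}\mathbb K$.

The next proof uses the conormal argument for actions with finitely many orbits (cf. Pyasetskii [13]). The orbits in question also occur in Docampo's study of determinantal varieties [3].

**Lemma 4** $\dim\Lambda\le M$.

**Proof:** Let $A=\mathbb K[t]/(t^N)$. The group $GL_a(A)\times GL_b(A)$ acts on $A^{a\times b}$ by $x\mapsto gxh^{-1}$. By the Smith normal form, each orbit contains a diagonal matrix with diagonal entries in $\{1,t,\dots,t^{N-1},0\}$. So there are only finitely many orbits.

Each orbit $O$ is semialgebraic and homogeneous, hence an embedded submanifold. Its tangent space is
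$$T_xO=\{\xi x+x\eta\mid\xi\in A^{a\times a},\ \eta\in A^{b\times b}\}.$$

Split the sets $\alpha^{-1}(O)\subset P$ into finitely many semialgebraic $C^1$ manifolds $S$. Let $u\in S$, $(u,\psi)\in\Lambda$ and $\dot u\in T_uS$. Put $x=\alpha(u)$ and $y=\beta(\psi)$. Then $\alpha(\dot u)=\xi x+x\eta$ for some $\xi,\eta$, and in $A$ we have
$$\psi(\dot u)=\operatorname{tr}\big((\xi x+x\eta)y\big)=\operatorname{tr}(\xi\,xy)+\operatorname{tr}(\eta\,yx)=0.$$
In particular $\langle\psi,\dot u\rangle=0$.

Thus the fibre of $\Lambda$ over $u$ annihilates $T_uS$ under the nondegenerate real pairing $\operatorname{Re}\langle\cdot,\cdot\rangle$. Its dimension is therefore at most $M-\dim S$. The part of $\Lambda$ over $S$ has dimension at most $M$, and there are finitely many $S$. $\square$

The following general position argument is of the kind found in Kleiman [4].

**Lemma 5** *There is an open dense set $\mathcal G\subset P^n$ of full measure with the following property. Every tuple $(u^1,\dots,u^n)\in\mathcal G$ is linearly independent, and for its span $U$ there is no $(u,\psi)\in\Lambda$ with*
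$$0\ne u\in U,\qquad\psi\ne0,\qquad\langle\psi,w\rangle=0\ \text{ for all }w\in U.\tag{5}$$

**Proof:** Let $\mathcal E$ be the set of all $(u,\psi,c,u^1,\dots,u^n)$ such that $(u,\psi)\in\Lambda$, the elements $u$, $\psi$ and $c\in\mathbb K^n$ are nonzero, and
$$\sum_jc_ju^j=u,\qquad\langle\psi,u^j\rangle=0\quad(j=1,\dots,n).$$
For fixed $(u,\psi,c)$, all $u^j$ lie in a hyperplane of $P$, and one of them is determined by the others. By Lemma 4,
$$\dim\mathcal E\le M+n+(n-1)(M-1)=nM+1.$$
Every nonempty fibre of the projection $\mathcal E\to P^n$ has dimension at least $2$, because $(u,c)$ and $\psi$ can be scaled independently. So the image has dimension at most $nM-1$, and so does its closure. Remove this closure and the linearly dependent tuples from $P^n$. $\square$

**Theorem 1** *Let $X$ satisfy (C1), and let $U$ be spanned by a tuple in $\mathcal G$. Then there is $\delta_0>0$ such that $U$ is an $n$-dimensional Haar-space in $C(Q,X)$ for every infinite compact set $Q\subset\{t\in\mathbb K\mid|t|\le\delta_0\}$.*

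**Proof:** Independent polynomials remain independent on an infinite set, so the dimension is $n$.

Suppose that no such $\delta_0$ exists. By Lemma 1, for arbitrarily small $\delta$ there is a degenerate system with $k\le N$ and $|t_i|\le\delta$. Let $u\in U\setminus\{0\}$ be the corresponding function. Add further distinct points with $|t_i|\le\delta$ and $\varphi_i=0$ until there are $N$ points. Put
$$\omega(t)=\prod_{i=1}^N(t-t_i),$$
and let $\psi\in P'$ be the interpolating polynomial with $\psi(t_i)=\omega'(t_i)\varphi_i$. Then $\psi\ne0$.

By (C1), the two products of $\alpha(u)$ and $\beta(\psi)$ vanish at every $t_i$. Hence
$$\alpha(u)\beta(\psi)\equiv0,\qquad\beta(\psi)\alpha(u)\equiv0\pmod\omega.\tag{6}$$
By Lagrange's formula, the coefficient of $t^{N-1}$ in the remainder of a polynomial $g$ modulo $\omega$ is $\sum_ig(t_i)/\omega'(t_i)$. So (2) says that
$$\text{the coefficient of }t^{N-1}\text{ in }\big(\psi(w)\bmod\omega\big)\text{ is zero for all }w\in U.\tag{7}$$

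Conditions (6) and (7) are homogeneous in $u$ and in $\psi$. Normalize both to length one in fixed norms on $P$ and $P'$. Let $\delta\to0$ along a sequence for which both converge. Then $\omega\to t^N$.

For bounded degrees, the remainder on division by a monic polynomial of degree $N$ depends continuously on dividend and divisor. Therefore the limit pair belongs to $\Lambda$ and satisfies (5). This contradicts Lemma 5. $\square$

**Corollary 1** *Let $X$ satisfy (C1), and let $Q\subset\mathbb K$ be infinite and compact. For every $n\ge1$, the space $C(Q,X)$ contains an $n$-dimensional Haar-space consisting of polynomials of degree at most $2n$. If $X$ is a matrix triple, this Haar-space is strict. If $n=md$, it can be chosen with a basis arbitrarily close to a given basis of $\Pi_m(X)$.*

**Proof:** Take $N=2n+1$ and $U$ as in Theorem 1. For small $\delta>0$ the space $U_\delta=\{u(\delta\,\cdot)\mid u\in U\}$ is a Haar-space on $Q$. Strictness follows from Lemma 2.

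Let $n=md$. Since $\mathcal G$ is dense, we may assume that truncation maps $U$ bijectively onto $\Pi_m(X)$. If $x_1,\dots,x_d$ is a basis of $X$, then $U$ has a basis $u_{ij}(t)=t^jx_i+O(t^m)$ with $0\le j<m$. The functions $\delta^{-j}u_{ij}(\delta t)$ form a basis of $U_\delta$ and tend to $t^jx_i$ uniformly on $Q$. $\square$

Haar-spaces for a matrix triple obey a matrix form of the classical bound on zeros:
$$\sum_{t\in Q}\dim\{y\in X\mid u(t)y^*=0,\ y^*u(t)=0\}\le n-1\qquad(0\ne u\in U).\tag{8}$$
Indeed, by Lemmas 1 and 2, the direct sum of these spaces injects into the space of functionals on $U$ that vanish at $u$.

Now let $X$ consist of all square, all real symmetric or all Hermitian matrices of a given order. If $u(t)$ is singular, take nonzero $v,w$ with $u(t)v=0$ and $u(t)^*w=0$, where $w=v$ in the last two cases. Then $y=wv^*$ contributes to (8). So every nonzero $u\in U$ is invertible at all but at most $n-1$ points.

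**Example.** For real and for Hermitian matrices of order two there is an explicit nested family. Let $X=\mathbb R^r\times\mathbb R^s$ with the norm $|z|+|w|$. The case $r=s=2$ is the spectral norm of
$$\begin{pmatrix}z_1+w_1&w_2-z_2\\ w_2+z_2&z_1-w_1\end{pmatrix}.$$
The case $r=1$, $s=3$ is that of the Hermitian $2\times2$ matrices. With $\tau=1+t$, we claim that
$$U=\{(p,\sqrt\tau\,q)\mid p\in\Pi_m(\mathbb R^r),\ q\in\Pi_m(\mathbb R^s)\}$$
is a Haar-space on $I$ for every $m\geq1$.

For $\varphi=(\varphi',\varphi'')$ the face $F_\varphi$ is a point or a segment, and $L_\varphi\subset\mathbb R(\varphi',-\varphi'')$. Suppose there is a degenerate system with $k$ points and function $u=(p,\sqrt\tau\,q)$. Put $\omega=\prod_i(t-t_i)$. Let $G,H$ be the polynomials of degree less than $k$ with
$$G(t_i)=\omega'(t_i)\varphi_i',\qquad H(t_i)=\omega'(t_i)\sqrt{1+t_i}\,\varphi_i''.$$
By (2) their degrees are less than $k-m$, and they are not both zero.

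The polynomial $G\cdot p+H\cdot q$ and all $2\times2$ minors of the two vectors $(G,-H)$ and $(p,\tau q)$ have degree less than $k$. They vanish at every $t_i$, hence identically. Thus $(G,-H)$ is a nonzero rational multiple of $(p,\tau q)$, and $|p|^2=\tau|q|^2$. Comparing the parity of the degrees gives $p=q=0$, a contradiction.

## 4 Norms without large Haar-spaces

In this section $\mathbb K=\mathbb R$ and $Q=I$. Like Mairhuber's argument [6], the obstruction comes from the sign of a determinant. Here its source is a linear relation in $X'$ rather than the shape of the domain.

**Lemma 6** *Let $J$ be an open interval, let $2\le m<n$, and let $\gamma_0,\dots,\gamma_m:J\to\mathbb R^n$ be continuous. Suppose that for every $t$ the vectors $\gamma_i(t)$ are pairwise independent and have sum zero. Then there are distinct points $t_1,\dots,t_n$ and indices $i_1,\dots,i_n$, not necessarily distinct, such that*
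$$D=\det\big(\gamma_{i_1}(t_1),\dots,\gamma_{i_n}(t_n)\big)=0.$$

**Proof:** Suppose not. Then the values of each $\gamma_i$ on any open subinterval span $\mathbb R^n$. We claim that, for fixed indices, the sign of
$$D\cdot\prod_{l<l',\ i_l=i_{l'}}(t_{l'}-t_l)\tag{9}$$
is the same for all choices of distinct points.

The sign is constant as long as the order of the points is fixed. It remains to exchange two neighbouring points $t_l,t_{l'}$. If $i_l=i_{l'}$, both factors in (9) change sign.

If $i_l\ne i_{l'}$, put $t_l=t_{l'}$ and confine the other points to small disjoint open intervals in the required order. The two columns at the common point are independent. By the spanning property, the other points can be chosen one after another so that all columns form a basis. Then (9) is nonzero at this configuration, so it has the same sign on both sides of it. This proves the claim.

Fix distinct points $s_1,\dots,s_{n-m-1}$ to the right of an open subinterval $J'\subset J$. For distinct $t_0,\dots,t_m\in J'$ and $0\le j\le m$ put
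$$D_j=\det\big(\gamma_j(t_0),\gamma_1(t_1),\dots,\gamma_m(t_m),\gamma_0(s_1),\dots,\gamma_0(s_{n-m-1})\big).$$
Then $D_0+\dots+D_m=0$. By the claim, $D_0$ has constant sign, and so does $(t_j-t_0)D_j$ for each $j\ge1$. Place each $t_j$ on the side of $t_0$ that gives $D_j$ the sign of $D_0$. Then the sum is nonzero, a contradiction. $\square$

A *facet* of the unit ball is a face $F_\varphi$ of dimension $d-1$, so that $L_\varphi=\ker\varphi$. We call $\varphi$ its normal. Facets occur in opposite pairs.

**Theorem 2** *Let $X$ be a real normed space of dimension $d$.*

(a) *Choose one normal for each pair of facets. If these normals are linearly dependent, then $C(I,X)$ contains no Haar-space of dimension $n>d$.*

(b) *Let $X$ be polyhedral or two-dimensional, and let $n>d$. Then $C(I,X)$ contains an $n$-dimensional Haar-space if and only if the unit ball has at most $d$ pairs of facets. In the polyhedral case this means that the ball is a parallelotope.*

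(c) *Let $X=(\mathbb R^d,\|\cdot\|_1)$ with $d\ge3$. Then $C(I,X)$ contains an $n$-dimensional Haar-space if and only if $n\le3$.*

**Proof:** Let $U$ be a Haar-space of dimension $n$. Lemma 1 has two consequences.

First, evaluation at any point $t$ has rank $\min\{n,d\}$ on $U$. Otherwise some $u\ne0$ vanishes at $t$ and some $\varphi\ne0$ annihilates $U(t)$, which gives a degenerate system.

Second, for distinct points $t_1,\dots,t_n$ and facet normals $\varphi_1,\dots,\varphi_n$, the functionals $u\mapsto\varphi_l(u(t_l))$ are independent on $U$. Otherwise they satisfy a nontrivial linear relation and have a common zero $u\ne0$. The nonzero terms of the relation then form a degenerate system.

(a) Take a minimal dependent set of normals, scaled so that $\varphi_0+\dots+\varphi_m=0$. Then $2\le m\le d<n$. Define $\gamma_i(t)\in U'$ by $\gamma_i(t)(u)=\varphi_i(u(t))$. Since evaluation is onto, the hypotheses of Lemma 6 hold. Its conclusion contradicts the second consequence above.

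(b) Necessity follows from (a). A polyhedral ball with at most $d$ pairs of facets is a parallelotope, so $X$ is then isometric to the diagonal matrices. Sufficiency in both cases follows from Lemma 3 and Corollary 1.

(c) The facet normals are the sign vectors. Suppose $n\ge4$. Since $\dim U(\frac12)\ge3$, some three coordinate functionals $e_i,e_j,e_k$ are independent on $U(\frac12)$. Among the sums $\chi=\sum_{l\ne i,j}\pm e_l$ there are two that differ by $2e_k$. For one of these two, $\chi,e_i,e_j$ are independent on $U(\frac12)$, hence on $U(t)$ for $t$ near $\frac12$. The four sign vectors
$$\chi+e_i+e_j,\qquad\chi-e_i-e_j,\qquad-\chi+e_i-e_j,\qquad-\chi-e_i+e_j$$
have sum zero and are pairwise independent on these spaces $U(t)$. Lemma 6 with $m=3$ gives a contradiction as before.

Now let $n\le3$, and let $\Sigma$ be the set of sign vectors with first entry $1$. Any three of them are independent, because no three vertices of a cube are collinear. So we can choose $B\in\mathbb R^{n\times d}$ and $g,h\in\mathbb R^n$ such that any $n$ of the vectors $g$, $h$, $B\varphi$ $(\varphi\in\Sigma)$ are independent. For $\xi\in\mathbb R^n$ put
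$$u_\xi(t)=B^T\xi+\xi^T(\delta t\,g+\delta^2t^2h)\,(1,0,\dots,0)^T.$$
Then $\varphi^Tu_\xi(t)=\xi^T\gamma_\varphi(t)$, where $\gamma_\varphi(t)=B\varphi+\delta t\,g+\delta^2t^2h$.

Among $n$ distinct pairs $(t,\varphi)$, at most one $\varphi$ is repeated. Replace its vectors $\gamma_\varphi(t)$ by their successive divided differences in the variable $\delta t$. As $\delta\to0$, the resulting $n$ vectors tend uniformly to $n$ different vectors from the list above. So they are independent for small $\delta$.

Thus the $u_\xi$ satisfy the scalar Haar condition on $I\times\Sigma$. Since $C(I,X)$ embeds isometrically in $C(I\times\Sigma)$, they form a Haar-space. $\square$

For strong uniqueness no assumption on the shape of the ball is needed.

**Theorem 3** *Let $X$ be a real normed space of dimension $d$, and let $n>d$. Then $C(I,X)$ contains an $n$-dimensional strong Haar-space if and only if $X$ is isometric to $(\mathbb R^d,\|\cdot\|_\infty)$.*

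**Proof:** For the maximum norm take the functions $(p(t+2),p(t+4),\dots,p(t+2d))$ with $p\in\Pi_n(\mathbb R)$. They form a real scalar Haar-space on $d$ disjoint intervals, and such spaces are strong by the theorem of Newman and Shapiro [10].

Conversely, let $U$ be a strong Haar-space. Let $\varphi_1,\dots,\varphi_n$ be exposed points of the dual unit ball, and let $t_1,\dots,t_n$ be distinct. We claim that the functionals $u\mapsto\varphi_l(u(t_l))$ are independent on $U$.

Otherwise they have a common zero $u\ne0$ and satisfy a nontrivial relation. After dropping terms and changing the signs of some $\varphi_l$, we may assume that all coefficients of the relation are positive. Choose unit vectors $x_l$ whose only norming functional is $\varphi_l$. Choose $f\in C(I,X)$ with $f(t_l)=x_l$ at the remaining points and $\|f(t)\|<1$ elsewhere. The relation shows that $0$ is a best approximation of $f$. Now
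$$|||f-su|||=\max_{t\in I,\ \|\varphi\|\le1}\big(\varphi(f(t))-s\,\varphi(u(t))\big).$$
As $s\downarrow0$, the maximizing pairs accumulate only at the pairs $(t_l,\varphi_l)$, where $\varphi_l(u(t_l))=0$. Hence $|||f-su|||\le1+o(s)$. This contradicts (1) with $k=1$ and proves the claim.

The proof of Theorem 2(a) now applies with exposed points in place of facet normals. It shows that the dual ball has at most $d$ pairs of exposed points. By Straszewicz's theorem it is the closed convex hull of these points. So it is a cross-polytope, and the unit ball of $X$ is a parallelotope. $\square$

## 5 Restrictions on the domain

Corollary 1 uses subsets of the line or of the plane. For square matrices of odd order this restriction is necessary in the following sense, which extends Mairhuber's theory to matrix-valued functions.

**Theorem 4** *Let $a$ be odd, and let $Q$ be an infinite compact Hausdorff space.*

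(a) *Let $\mathbb K=\mathbb R$, and let $X$ be the space of all real, all real symmetric or all Hermitian $a\times a$ matrices with the spectral norm. Then $C(Q,X)$ contains Haar-spaces of every finite dimension if and only if $Q$ embeds in $\mathbb R$.*

(b) *Let $\mathbb K=\mathbb C$, and let $Q$ be a locally connected metric continuum. Then $C(Q,\mathbb C^{a\times a})$, with the spectral norm, contains Haar-spaces of every finite dimension if and only if $Q$ embeds in the plane.*

**Proof:** Sufficiency is Corollary 1. For necessity let $u^1,u^2$ span a two-dimensional Haar-space, and put
$$\Delta_t(c)=\det\big(c_1u^1(t)+c_2u^2(t)\big),\qquad c\in\mathbb K^2.$$
These are binary forms of degree $a$ over $\mathbb K$. By (8), for $s\ne t$ the forms $\Delta_s$ and $\Delta_t$ have no common zero in $\mathbb K^2\setminus\{0\}$.

(a) The map $(\Delta_s,\Delta_t):S^1\to\mathbb R^2\setminus\{0\}$ is odd, so its winding number is nonzero. This number is locally constant in $(s,t)$ and changes sign when $s$ and $t$ are exchanged. Put $\sigma(s,t)=s$ if it is positive, $\sigma(s,t)=t$ if it is negative, and $\sigma(t,t)=t$.

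Then $\sigma$ is a continuous symmetric map with $\sigma(s,t)\in\{s,t\}$. By van Mill and Wattel [7], the topology of a compact Hausdorff space with such a map is induced by a linear order.

The compact set $\{(c,t)\in S^1\times Q\mid\Delta_t(c)=0\}$ projects injectively into $S^1$. It projects onto $Q$ because $a$ is odd. Hence $Q$ is metrizable. A compact metrizable ordered space embeds in $\mathbb R$.

(b) The resultant $R(s,t)$ of $\Delta_s$ and $\Delta_t$ is continuous and nonzero for $s\ne t$. It satisfies
$$R(t,s)=(-1)^{a^2}R(s,t)=-R(s,t).$$
By Skopenkov [16], a locally connected metric continuum embeds in the plane if there is a continuous antisymmetric map from its pairs of distinct points to $S^1$. The map $R/|R|$ is of this kind. $\square$

Some questions remain open. We have not classified all norms in dimension $d\ge3$; for example, the trace norm on $3\times3$ matrices is not decided here. The number $\delta_0$ in Theorem 1 comes from a compactness argument, and we have no estimate for it. We also do not know whether the full matrix spaces of order at least three admit an infinite increasing sequence of Haar-spaces on a fixed interval.
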